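# The price of accuracy in (k,h)-segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In $(k,h)$-segmentation, a sequence of $n$ points is fitted by $k$ segments that share $h$ representatives. We ask how much time is needed to come within a factor $1+\varepsilon$ of the optimal error. For every fixed dimension, and for both the $E_1$ and the $E_2$ error, we give a deterministic algorithm with running time $2^{2^{O(1/\varepsilon)}}\cdot n^{(1/\varepsilon)^{O(1)}}$. We then show that both factors are necessary, already for scalar sequences. The doubly exponential factor is forced by the Exponential Time Hypothesis (ETH), and the polynomial exponent of $n$ by Gap-ETH. Thus accuracy is far more expensive for this problem than for its two special cases, segmentation and clustering. Under ETH, the best ratio attainable in quasi-polynomial time is $1+\Theta(1/\log\log n)$.

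## 1 Introduction

Long sequences often return many times to a few underlying states. The $(k,h)$-segmentation problem of Gionis and Mannila [7] models this by allowing $k$ segments but only $h$ distinct representatives. For $h=k$ it is ordinary segmentation, and for $k=n$ it is clustering.

Terzi and Tsaparas [15] speed up segmentation by dividing the sequence into pieces, solving the pieces separately and combining the answers. For ordinary segmentation they derive a tradeoff between accuracy and efficiency. For $(k,h)$-segmentation their method gives only fixed constant factors. This suggests a question. *Can a sequence be divided with negligible loss when the pieces must share their representatives, and what is then the true tradeoff between accuracy and time?*

We show that such a division exists, and that the running time it leads to has the best possible form.

**THEOREM 1.1.** *Fix the dimension $d$ and $p\in\{1,2\}$. Given a sequence of length $n$ and numbers $k,h,\varepsilon$, a deterministic algorithm finds a $(k,h)$-segmentation whose $E_p$-error is at most $1+\varepsilon$ times the optimum, in time*
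$$2^{2^{O(1/\varepsilon)}}\cdot n^{(1/\varepsilon)^{O(1)}}.$$

**THEOREM 1.2.** *Let $d=1$ and $p\in\{1,2\}$.*

*(a) Unless P = NP, there is a $c>0$ such that no polynomial-time algorithm has ratio $1+c/\log n$.*

*(b) Under ETH, no approximation scheme runs in time $n^{2^{o(1/\varepsilon)}}$. In particular, the first factor in Theorem 1.1 cannot be reduced to $2^{2^{o(1/\varepsilon)}}$.*

*(c) Under Gap-ETH, a scheme with running time $A(\varepsilon)\,n^{a(\varepsilon)}$, for any function $A$, has $a(\varepsilon)=\Omega(\varepsilon^{-1/p}/\log(1/\varepsilon))$.*

The two factors have different causes. A stretch of the sequence whose time scales range over a factor $R$ can couple any two of $R^{\Omega(1)}$ candidate representatives, while incurring only $O(\log R)$ units of error. Conversely, we can divide the sequence so that each piece has range $R$, at a relative loss of $O(1/\log R)$. This explains the first factor. The second comes from short spikes, which couple representatives at any two of about $\log n$ scales.

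**1.1 Related Work.** The problem is NP-hard for $d\ge2$, because it contains clustering. Gionis and Mannila [7] obtain ratios $3$ for $E_1$ and $\sqrt5$ for $E_2$, with extensions to higher dimensions. Terzi and Tsaparas [15] obtain larger constants in subquadratic time. We know of no better published guarantee for general $k$ and $h$, and of no published lower bound on the dependence on $\varepsilon$.

Ordinary segmentation is solved exactly by dynamic programming [4] and has fast approximation schemes [8, 14]. Clustering is polynomial on the line. In fixed dimension, Cohen-Addad, Feldmann and Saulpic [5] approximate it in time $2^{(1/\varepsilon)^{O(1)}}n\,\mathrm{polylog}\,n$. Theorem 1.2 shows that neither factor of their bound extends to $(k,h)$-segmentation.

Our combination step uses a shifted quadtree, as in Arora, Raghavan and Rao [2]. The exchange of badly cut centers in Section 4.2 is taken from [5]. The random offsets in Section 3 are in the spirit of the shifting technique [9].

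**1.2 Roadmap.** Section 2 fixes notation. Section 3 divides the sequence, and Section 4 combines the pieces and proves Theorem 1.1. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

Let $T=(t_1,\dots,t_n)$ with $t_i\in\mathbb R^d$, and let $|\cdot|$ be the $\ell_p$ norm. A *labeling* is a map $g:\{1,\dots,n\}\to\mathbb R^d$. Its *levels* are its distinct values. Its *segments* are its maximal constant runs, and $\mathrm{seg}(g)$ is their number.

*Position* $c$ lies between indices $c$ and $c+1$. It is a *switch* of $g$ if $g(c)\ne g(c+1)$. We write $(b,c]$ for the indices $b+1,\dots,c$. Put $\|g\|_Z^p=\sum_{i\in Z}|g(i)|^p$, omitting $Z$ when it is the whole range. Then $E_p=\|T-g\|$, and we work with $\mathrm{cost}(g)=\|T-g\|^p$.

**PROBLEM 1.** *Among labelings with at most $k$ segments and at most $h$ levels, find one of minimum cost* OPT.

We use the following fact, often silently with $\theta=1$.

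**FACT 2.1.** *For $x,y\ge0$ and $\theta>0$, $\;(x+y)^p\le(1+\theta)x^p+(1+1/\theta)y^p$.*

Hidden constants depend only on $d$. We assume that $1/\varepsilon$ is a sufficiently large integer. Square roots occur only in parameters for which rational approximations suffice.

**2.1 Normalizing the input.** By [15, Theorem 6.1], an $\alpha$-approximation for clustering gives a $(6+\alpha)$-approximation for $E_p$. With a constant $\alpha$ [3, 11] we obtain in polynomial time a solution of cost $U=O(\mathrm{OPT})$. We may assume $U>0$. It suffices to reach cost $\mathrm{OPT}+O(\varepsilon U)$.

In each coordinate, shrink to $4U^{1/p}$ every larger gap between consecutive data values. A solution of cost less than $4U$ never uses one level on both sides of such a gap, before or after shrinking. Such solutions therefore transfer between the two instances at no increase in cost.

Now rescale so that $U^{1/p}=dn^{1/p}/\varepsilon$. After a translation the data lie in $[0,\Delta-1]^d$, where $\Delta=O(n^2/\varepsilon)$ is a power of two. Rounding levels to the grid $X=\{0,\dots,\Delta-1\}^d$ increases $E_p$ by at most $\varepsilon U^{1/p}$. Hence:

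- we know a set $L\subseteq X$ with $|L|\le h$ and $\sum_i\mathrm{dist}(t_i,L)^p=O(U)$;
- there is a feasible labeling $g^*$ with levels in $X$ and cost at most $\mathrm{OPT}+O(\varepsilon U)$.

## 3 Dividing the sequence

**3.1 The skeleton.** For $\lambda>0$, let $f_\lambda$ minimize $\mathrm{cost}(f)+\lambda\,\mathrm{seg}(f)$, with no limit on the number of levels. It is computed by dynamic programming. Put $\nu(\lambda)=k-\mathrm{seg}(f_\lambda)$. Comparison with the optimum gives $\mathrm{cost}(f_\lambda)\le U+\lambda\nu(\lambda)$.

From now on, $\lambda$ is the first of $U,U/2,U/4,\dots$ with $\lambda\nu(\lambda)\le U$. We call $f=f_\lambda$ the *skeleton*. Thus
$$\mathrm{cost}(f)\le2U,\qquad k\le\mathrm{seg}(f)+U/\lambda,\qquad\lambda\ge U/(2k).$$
Set
$$m=\lfloor\varepsilon U/\lambda\rfloor,\qquad B=\lambda/\varepsilon^2,\qquad M=\varepsilon^{-4}.$$
The first lemma lets us borrow $m$ segments.

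**LEMMA 3.1.** *A labeling $g$ with at most $k+m$ segments and cost $O(U)$ can be converted in polynomial time into one with at most $k$ segments, no new levels, and additional cost $O(\varepsilon U)$.*

*Proof.* Assume $\mathrm{seg}(g)>k$. Then $m\ge1$, so $\lambda<U$ and the value $2\lambda$ was rejected. Let $f'=f_{2\lambda}$ and $\nu=\nu(2\lambda)>U/(2\lambda)$. We have $m\le\nu/2$, and both $g$ and $f'$ have cost $O(\lambda\nu)$.

Map each segment of $g$ to a segment of $f'$ contained in it, if there is one. Otherwise it meets at most two segments of $f'$, and we map it to one that covers at least half of it. The map is monotone, so at least $\nu$ consecutive pairs have a common image. At least $\nu/2$ of these pairs are disjoint. The image covers at least half of each member of such a pair.

Let a pair have lengths $w\le w'$ and levels $o,o'$, and let its image have level $a$. Then
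$$w|o-o'|^p\le2w|o-a|^p+2w'|o'-a|^p\le4\|g-f'\|^p_{\rm pair}.$$
Giving the shorter member the level of the longer one, in all the disjoint pairs, therefore costs $O(\lambda\nu)$. The $m$ cheapest of these merges cost $O(m\lambda)=O(\varepsilon U)$. □

**LEMMA 3.2.** *There is a feasible labeling $g$ with levels in $X$ and cost at most $\mathrm{OPT}+O(\varepsilon U)$ whose set of switches differs from that of $f$ in $I=O(U/(\varepsilon^2\lambda))$ positions.*

*Proof.* For a switch $b$ of $f$, let $J_b$ be the size of the jump and $w_b$ the length of the shorter adjacent segment. Giving that segment its neighbor's level saves a segment and adds at most $w_bJ_b^p$ to the cost. (For $p=2$, use that the levels of $f$ are means.) Hence $w_bJ_b^p\ge\lambda$.

If $g^*$ has a switch at distance less than $\varepsilon^2w_b$ from $b$, choose one as the *partner* $b'$ of $b$. The open intervals of radius $w_b/2$ around the switches $b$ are disjoint, so partners are distinct.

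If $b$ has no partner, then $g^*$ is constant on the $2\lceil\varepsilon^2w_b\rceil$ indices around $b$. These contribute at least $\varepsilon^2\lambda/2$ to $\|f-g^*\|^p=O(U)$, and each index is counted at most twice. So $O(U/(\varepsilon^2\lambda))$ switches of $f$ have no partner. Since $k\le\mathrm{seg}(f)+U/\lambda$, the same bound holds for the switches of $g^*$ that are not partners.

Call $b$ *regular* if it has a partner and $g^*$ has no other switch at distance less than $w_b/2$ from $b$. All but $O(U/(\varepsilon^2\lambda))$ switches of $f$ are regular. Obtain $g$ from $g^*$ by moving $b'$ to $b$ for every regular $b$. Obtain $\tilde f$ from $f$ by the opposite moves, and let $Z$ be the set of indices affected.

Fix a regular $b$. Let $a,a'$ be the levels of $f$ beside $b$, and $o,o'$ those of $g^*$ beside $b'$. Near $b$, the pair $(f,g^*)$ takes each of the values $(a,o)$ and $(a',o')$ on at least $w_b/4$ indices, while fewer than $\varepsilon^2w_b$ indices are affected. Thus $\|f-g\|_Z^p$ and $\|\tilde f-g^*\|_Z^p$ are $O(\varepsilon^2U)$.

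Optimality of $f$ gives $\|T-f\|_Z\le\|T-\tilde f\|_Z$. Hence $\|T-g\|_Z\le\|T-g^*\|_Z+O((\varepsilon^2U)^{1/p})$, and the cost rises by $O(\varepsilon U)$. □

We fix this $g$ for the analysis and write $O^*$ for its set of levels.

**3.2 Gates and windows.** Split the sequence into *blocks* at every $M$-th switch of $f$, starting from an offset in $\{1,\dots,M\}$. Each block contains at most $M$ segments of $f$. Further divisions will be made near places where a good solution already needs a switch.

For an interval $Z$ let $V(Z)=\min_z\|f-z\|_Z^p$, and call a minimizer a *center* of $Z$. For a position $c$ strictly inside a block, let $y(c)$ be the least $y\ge0$ such that $(c-y-1,c+1]$ lies in the block and has $V>B$. If there is none, put $y(c)=\infty$. Within a block,
$$y(c+1)\le y(c)+1.\tag{3.1}$$

When $y(c)$ is finite, the set of positions $[c-y(c),c]$ is the *left gate at $c$*. Its *length* is $y(c)$, and its *witness* is $(c-y(c)-1,c+1]$. The gate contains a switch of $f$. If it contains no switch of $g$, then $\|f-g\|^p>B$ on the witness.

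*Right gates* are defined by reversing time, and every rule for left gates applies to them in mirror image. Gates of length zero are *trivial*. We also place a trivial gate $\{c\}$ at every block boundary, including $0$ and $n$.

Let $\rho(c)$ be the number of indices from $c+1$ to the end of the segment of $f$ containing $c+1$. A left gate is *eligible* if $1\le y(c)\le M^2\rho(c)$.

Lay out consecutive half-open intervals of lengths $\varepsilon/y(c)$ on the real line, one for each eligible left gate, in order. Given $\xi\in[0,1)$, *mark* the gates whose intervals meet $\xi+\mathbb Z$. For uniform $\xi$, an eligible gate is marked with probability $\varepsilon/y(c)$. There are $O(n)$ possible outcomes.

**OBSERVATION 1.** *If consecutive positions inside a block carry nontrivial unmarked left gates, then $\sum1/y(c)\le1/\varepsilon+3$ over these positions.*

*Proof.* The eligible gates contribute at most $1/\varepsilon$. Consider the others with $c+1$ in a given segment of $f$, of length $w$. The witness extends beyond that segment, so $y(c)\ge w-\rho(c)$. Those with $\rho(c)\le w/M$ therefore contribute at most $2/M$. The rest have $y(c)>Mw$ and contribute at most $1/M$. There are at most $M$ segments. □

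Keep all trivial gates. Then examine the marked gates, left and right, in order of increasing length. Keep a gate unless it contains the position of a kept gate, or its own position lies in a kept gate.

The positions of the kept gates are the *cuts*, and the intervals between consecutive cuts are the *windows*. A kept gate contains no cut other than its own.

**3.3 Plans.** Let $W=(c_1,c_2]$ be a window, with gates $G_1$ at $c_1$ and $G_2$ at $c_2$. A *plan* for $W$ is a list of positions $v_0<\dots<v_\kappa$ in $[c_1,c_2]$, with $\kappa\ge0$, $v_0\in G_1$ and $v_\kappa\in G_2$. Its *clients* are the intervals $(v_{j-1},v_j]$. The leftover intervals at the two ends are its *tails*. Each client will receive one level. A tail will borrow its level from the neighboring window.

Borrowing is paid for as follows. Consider a kept left gate at $c$ of length $y\ge1$, and put $u=c-y$ and $a=f(c+1)$.

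- The window to the left of $c$ pays the *toll*
$$\sum_{i\in(v_\kappa,c]}(1+\theta_i)\,|t_i-a|^p,\qquad\theta_i=\sqrt{(i-u)/y}.$$
- The window to the right has $v_0=c$. It has at least one client, since its other gate does not contain $c$. We add to its first client $3y$ *phantom* elements, whose data value $t$ and skeleton value $f$ both equal $a$.

Note that $\sum_{i\in(u,c]}(1+1/\theta_i)\le3y$.

For a client $\sigma$, sums over $\sigma$ and the size $|\sigma|$ include phantoms. For a set $O$ of levels put
$$D(\sigma,O)=\min_{o\in O}\sum_\sigma|t-o|^p.$$
The *value* $\mathrm{val}(\pi,O)$ of a plan $\pi$ is the sum of its tolls and of $D(\sigma,O)$ over its clients.

**OBSERVATION 2.** *Plans $\pi_W$ for all windows yield a labeling with levels in $O$, with no more segments than clients, and with cost at most $\sum_W\mathrm{val}(\pi_W,O)$.*

*Proof.* Give each client its best level $o$, and extend that level over any adjoining tail across a cut. By Fact 2.1, the tail costs at most its toll plus $3y|a-o|^p$. The last term is the cost of the phantoms. □

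A set $P$ of positions that meets every kept gate *induces* a plan in each window: take $P\cap[c_1,c_2]$, and add each end of $W$ whose gate points away from $W$. Inside an interval between consecutive elements of $P$, a cut with a left gate can only be the first cut, and one with a right gate only the last. Such an interval therefore consists of one client and at most two tails. So the induced plans have $|P|-1$ clients in total.

The *default* plans are those induced by $0$, $n$ and the switches of $f$. The skeleton is constant on each of their clients.

**3.4 Analysis of the division.** We first show that little is lost. Define
$$\mathrm{loc}(\sigma)=D(\sigma,O^*)+\sum_\sigma\bigl(|t-f|^p+\mathrm{dist}(f,L)^p\bigr).$$

**THEOREM 3.1.** *For some offset and some $\xi$ there are plans $\pi_W$ with the following properties. Call $W$ active if $\pi_W$ is not its default plan.*

*(a) There are at most $k+m$ clients in total, and $\sum_W\mathrm{val}(\pi_W,O^*)\le\mathrm{OPT}+O(\varepsilon U)$.*

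*(b) The plans $\pi_W$ and the default plans of the active windows have $O(MI)$ clients in total.*

*(c) The sum of $\mathrm{loc}(\sigma)$ over the clients of all plans $\pi_W$ and all default plans is $O(U)$.*

*Proof.* Let $P$ consist of $0$, $n$ and the switches of $g$. Add to $P$ every cut whose gate it misses, and take the induced plans.

For some offset, at most $I/M$ block boundaries are added. Any other added cut has $\|f-g\|^p>B$ on its witness. An index lies in at most two witnesses of kept gates, namely those at the ends of its window. So the number of added cuts is $O(I/M+U/B)=O(\varepsilon^2U/\lambda)$. This number is an integer, so for small $\varepsilon$ it is at most $m$.

Give each client its level under $g$. At a left gate with the notation above, put $o=g(c+1)$. Then $g=o$ on the tail, and Fact 2.1 gives
$$(1+\theta_i)|t_i-a|^p\le(1+3\theta_i)|t_i-o|^p+2(1+1/\theta_i)|a-o|^p.$$
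Thus, phantoms included, the gate adds to $\mathrm{cost}(g)$ at most
$$9y\,|f(c+1)-g(c+1)|^p+3\sum_{i\in(u,c]}\theta_i\,|t_i-g(i)|^p.\tag{3.2}$$

Take $\xi$ uniform. The gate is kept with probability at most $\varepsilon/y$, so the first terms in (3.2) have expected sum $O(\varepsilon U)$. For the same reason, so do the quantities $y\,\mathrm{dist}(f(c+1),L)^p$.

For the second term, fix $i$ and consider the gates at $c=i+s$, $s\ge0$, that have $u<i$. Put $\alpha_s=y(c)-s=i-u\ge1$, with $\alpha_s=\infty$ when $y(c)=\infty$. By (3.1), $\alpha_s$ is nonincreasing. The expected sum of the coefficients $\theta_i$ is at most
$$\varepsilon\sum_s\frac{\sqrt{\alpha_s}}{(s+\alpha_s)^{3/2}}.$$
Let $s^*$ be the number of $s$ with $\alpha_s>s$. Each term with $s<s^*$ is at most $1/\alpha_s\le1/s^*$. Each later term is at most $\sqrt{s^*}\,s^{-3/2}$. The displayed expression is therefore at most $4\varepsilon$.

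Right gates are symmetric. Hence one $\xi$ makes all these sums $O(\varepsilon U)$, which proves (a).

If $f$ and $g$ have the same switches in $[c_1,c_2]$, then $W$ is not active. So there are at most $2I$ active windows. Each plan has at most $M$ clients, plus one for each additional switch of $g$. This gives (b).

For (c), the sums of $|t-f|^p$ and $\mathrm{dist}(f,L)^p$ are $O(U)$, with phantoms covered by the choice of $\xi$. For the clients of the plans $\pi_W$, part (a) bounds $\sum D(\sigma,O^*)$. For a default client,
$$D(\sigma,O^*)\le2\sum_\sigma\bigl(|t-f|^p+\mathrm{dist}(f,O^*)^p\bigr).$$
Now use $\mathrm{dist}(f(i),O^*)\le|f(i)-g(i)|$, together with the bound on the first terms of (3.2) for phantoms. □

We next show that each window has essentially one scale. Let $w_W$ be $|W|$ plus the number of phantoms in $W$.

**THEOREM 3.2.** *There is a $\Gamma=2^{O(1/\varepsilon)}$ such that for each window $W$ we can compute a point $z_W$ satisfying, for every client $\sigma$ of every plan for $W$,*
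$$\sum_\sigma|f-z_W|^p\le O(M^2B)+\Gamma\lambda\,|\sigma|/w_W.$$

*Proof.* We first find $z_W$ such that every interval $Z\subseteq W$ satisfies
$$\|f-z_W\|_Z^p\le O(B)\bigl(1+2^{O(1/\varepsilon)}|Z|/|W|\bigr).\tag{3.3}$$
If $V(W)\le B$, take a center of $W$. Otherwise let $J\subseteq W$ be a shortest interval with $V(J)>B$, and let $\ell$ be its length. No trivial gate lies strictly inside $W$, so $\ell\ge3$.

We claim that $|W|\le2^{O(1/\varepsilon)}\ell$. Let $c_0$ be the position just before the last index of $J$. Then $y(c_0)\le\ell-2$, and by (3.1) the left gate at any $c\in[c_0,c_2)$ contains no cut.

Suppose the left gate at some $c$ with $c_0<c<c_2$ is marked. It was rejected, so $c$ lies in a kept gate of length at most $y(c)$. That gate is not $G_1$, which by minimality ends no later than $c_0$. Hence it is $G_2$, and $c_2-c\le y(c)$.

Let $c^*$ be the first such marked position, or $c_2$ if there is none. For $c_0<c<c^*$, inequality (3.1) and $y\ge1$ give $y(c)/y(c-1)\le1+2/y(c)$. By Observation 1, $y(c)\le R\ell$ on $[c_0,c^*)$, where $R=e^{2/\varepsilon+6}$.

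Each of these gates contains one of the fewer than $M$ switches of $f$ inside the block. Thus $c^*-c_0\le M(R\ell+1)$. Also $c_2-c^*\le R\ell+1$. The mirror argument bounds the part of $W$ to the left of $J$, and the claim follows.

Cover $W$ by $O(|W|/\ell)$ intervals of length $\ell-1$, advancing by $\lfloor(\ell-1)/2\rfloor$ each time, except for a possibly shorter last step. Each has $V\le B$, and consecutive ones share at least half their indices. So consecutive centers are at distance $O((B/\ell)^{1/p})$.

Let $z_W$ be the first center. All centers lie within $2^{O(1/\varepsilon)}(B/\ell)^{1/p}$ of $z_W$. An interval $Z$ is covered by $O(1+|Z|/\ell)$ of the intervals, and (3.3) follows.

It remains to treat phantoms. If $f$ is constant on $W$, the sum in the theorem is zero. Otherwise, by eligibility, a group of $3y$ phantoms has the same skeleton value as an interval of $\lceil y/M^2\rceil\le|\sigma|$ indices of $W$. It contributes at most $3M^2$ times as much as that interval. Moreover $w_W\le7M^2|W|$. The theorem now follows from (3.3). □

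## 4 Combining the windows

**4.1 The algorithm.** The windows now interact only through the number of clients and the common set of levels. Put $\eta=\varepsilon^{17}$, and enlarge $\Gamma$ so that $\Gamma\ge1/\eta$. Choose the least integers $q_0\le q_1$ with
$$2^{q_0}\ge4d^2/\eta^2,\qquad2^{q_1}\ge2d\,\Gamma^5.$$

For a shift $s\in\{0,\dots,\Delta-1\}$, build the complete quadtree on the grid $\{-s,\dots,2\Delta-1-s\}^d\supseteq X$. A cell of height $j$ has side $2^j$, and the leaves are single grid points.

For a cell $Q$, let $\mathcal C(Q)$ consist of the cells at most $q_1$ generations below $Q$, and the cells at most $q_0$ generations below an ancestor of $Q$. The minimal cells of $\mathcal C(Q)$ partition the grid. We call them the *pixels* of $Q$.

Given a nonempty set $O$ of grid points, a cell is *occupied* if it meets $O$. With $Y$ ranging over the occupied pixels of $Q$, define
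$$D^+_Q(\sigma)=\min_Y\max_{x\in Y}\sum_\sigma|t-x|^p,\qquad D^-_Q(\sigma)=\min_Y\min_{x\in Y}\sum_\sigma|t-x|^p.$$
Clearly $D_Q^-(\sigma)\le D(\sigma,O)\le D_Q^+(\sigma)$.

We assign home cells as follows.

- For a default client $\sigma$, let $Q_\sigma$ be the leaf at the point of $L$ nearest to its skeleton value.
- For a window $W$, let $a_W\in L$ be nearest to $z_W$, and put $r_W=(\lambda/w_W)^{1/p}$. Let $Q_W$ be the smallest cell containing $a_W$ with side at least $\Gamma^3r_W$, or the root if there is none. The pixels inside $Q_W$ have diameter at most $r_W/\Gamma^2$.

Write $\pi_W^0$ for the default plan of $W$. For a set $O$ and plans $\pi_W$, let
$$\Psi=\sum_W\mathrm{tolls}(\pi_W)+\sum_{\sigma\text{ default}}D^+_{Q_\sigma}(\sigma)+\sum_{W:\,\pi_W\ne\pi_W^0}\Bigl(\sum_{\sigma\in\pi_W}D^+_{Q_W}(\sigma)-\sum_{\sigma\in\pi_W^0}D^-_{Q_W}(\sigma)\Bigr).$$
The default plans are always paid for, and a window that departs from its default pays a correction. In this way rounding errors of order $\lambda$ arise only in the few active windows. The bounds on $D^\pm$ give
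$$\Psi\ge\sum_W\mathrm{val}(\pi_W,O).\tag{4.1}$$

> **Algorithm 1**
>
> **Input:** Sequence $T$, integers $k,h$, accuracy $\varepsilon$.
> **Output:** A $(k,h)$-segmentation of $T$.
>
> 1. Normalize $T$ and compute $U$, $L$, $\lambda$ and $f$.
> 2. For every offset, every outcome of $\xi$ and every shift $s$, minimize $\Psi$ over sets $O$ with $1\le|O|\le h$ and plans with at most $k+m$ clients in total.
> 3. Turn the best solution found into a labeling by Observation 2.
> 4. Reduce it to $k$ segments by Lemma 3.1 and undo the normalization.

**THEOREM 4.1.** *Algorithm 1 runs in time $2^{2^{O(1/\varepsilon)}}\cdot n^{(1/\varepsilon)^{O(1)}}$.*

*Proof.* Step 2 makes $O(Mn\Delta)$ minimizations. In each, introduce a Boolean variable for the occupancy of every cell. The root must be occupied, and an internal cell is occupied exactly when one of its children is.

The quadtree with bags $\mathcal C(Q)$ is a tree decomposition of these constraints. Indeed, the bags containing a given cell form the subtree under its $q_0$-th ancestor (or the whole tree), together with a path going up from it. Every term of $\Psi$ with home $Q$ depends on $O$ only through $\mathcal C(Q)$.

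Given the variables of $\mathcal C(Q_W)$, the best plan for $W$ with any specified number of clients is found by the usual recurrence [4], with the default plan considered separately. We can therefore run dynamic programming over the tree, with two counters for occupied leaves and for clients.

The time is polynomial in $n/\varepsilon$ and exponential in the bag size. That size is
$$O(2^{dq_1}+2^{dq_0}\log\Delta)=2^{O(1/\varepsilon)}+(1/\varepsilon)^{O(1)}\log n.\qquad\square$$

**4.2 Analysis of the algorithm.** Fix the offset, $\xi$ and plans of Theorem 3.1, and take the shift $s$ uniformly at random. For $a\in X$,
$$\Pr[\text{a grid point within distance }R\text{ of }a\text{ lies outside the height-}j\text{ cell of }a]\le2dR/2^j.\tag{4.2}$$

Call the pair $(a,R)$ *sharp* if every grid point within distance $R$ of $a$ lies in a pixel of the leaf $\{a\}$ of diameter at most $\eta R$. This always holds for $R<1$. For $R\ge1$, apply (4.2) to the least $j$ with $2^j\ge2dR/\eta$, or to the root if there is none. By the choice of $q_0$, the pair is sharp with probability at least $1-\eta$.

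Following [5], call $a\in L$ *bad* if $(a,3\,\mathrm{dist}(a,O^*))$ is not sharp. We exchange the bad points into the solution. Pad $L$ and $O^*$ to lists of $h$ entries by repetition, and assign each $o\in O^*$ to a nearest entry of $L$. Match each entry that receives points with the closest point assigned to it. Extend this arbitrarily to a perfect matching. Obtain $O'$ from $O^*$ by replacing each point whose mate is bad by that mate.

Then $|O'|\le h$, every bad point lies in $O'$, and each $o\in O^*$ is replaced with probability at most $\eta$. If $o$ is assigned to $a$, then $O'$ contains $a$ or the mate of $a$. Therefore
$$\mathrm{dist}(o,O')\le2\,\mathrm{dist}(o,L)\quad(o\in O^*),\qquad\mathrm{dist}(a,O')\le3\,\mathrm{dist}(a,O^*)\quad(a\in L),\tag{4.3}$$
where the second inequality follows from the first.

The best level $o\in O^*$ for a client $\sigma$ satisfies $|\sigma|\,\mathrm{dist}(o,L)^p=O(\mathrm{loc}(\sigma))$. Hence
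$$\mathbb E\,D(\sigma,O')\le D(\sigma,O^*)+O(\eta)\,\mathrm{loc}(\sigma).\tag{4.4}$$

From now on $D^\pm$ refer to $O'$, and $\mathrm{gap}_Q(\sigma)=D_Q^+(\sigma)-D_Q^-(\sigma)$.

**LEMMA 4.1.** *Let $\sigma$ be a client, let $a\in L$, and let $Q$ be the cell of a fixed height containing $a$. Let $e\ge\sum_\sigma|t-a|^p+D(\sigma,O^*)$ and $r=(e/|\sigma|)^{1/p}$. Suppose that the pixels inside $Q$ have diameter at most $\beta r$, where $0<\beta\le\eta$. Then*

*(i) $\mathbb E\,\mathrm{gap}_Q(\sigma)=O(\eta e)$;*

*(ii) if $Q$ is the root or has side $\Omega(r/\beta)$, then $\mathbb E\,\mathrm{gap}_Q(\sigma)=O(\beta e)$.*

*Proof.* The function $\phi(x)=(\sum_\sigma|t-x|^p/|\sigma|)^{1/p}$ is 1-Lipschitz, with $\phi(a)\le r$ and $|x-a|\le\phi(x)+r$. In particular $\mathrm{dist}(a,O^*)\le2r$. Outside $Q$, the pixels of $Q$ coincide with those of the leaf $\{a\}$.

For every shift, $O'$ has a point within $6r$ of $a$ whose pixel has diameter at most $r$. If $a$ is bad, take $a$ itself. Otherwise use (4.3) and sharpness. Thus $D_Q^+(\sigma)\le8^pe$ always.

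Let $x$ attain $D_Q^-(\sigma)$. Then $\phi(x)\le8r$, so $|x-a|\le9r$. If the pixel of $x$ has diameter at most $\delta r$ with $\delta\le1$, the gap is $O(\delta e)$. In any case it is $O(e)$.

For (i), the pair $(a,9r)$ is sharp with probability at least $1-\eta$, and then we may take $\delta=9\eta$. For (ii), by (4.2) all grid points within $9r$ of $a$ lie in $Q$ with probability $1-O(\beta)$, and then we may take $\delta=\beta$. □

**THEOREM 4.2.** *Algorithm 1 returns a feasible labeling of cost at most $\mathrm{OPT}+O(\varepsilon U)$.*

*Proof.* Evaluate $\Psi$ at $O'$ and the plans of Theorem 3.1. It exceeds $\sum_W\mathrm{val}(\pi_W,O')$ by at most
$$\sum_{\sigma\text{ default}}\mathrm{gap}_{Q_\sigma}(\sigma)+\sum_{W\text{ active}}\Bigl(\sum_{\sigma\in\pi_W}\mathrm{gap}_{Q_W}(\sigma)+\sum_{\sigma\in\pi_W^0}\mathrm{gap}_{Q_W}(\sigma)\Bigr).$$
In the first sum, Lemma 4.1(i) applies with $e=O(\mathrm{loc}(\sigma))$. The expected total is $O(\eta U)$.

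In the second sum take $a=a_W$, $\beta=\Gamma^{-2}$ and
$$e=\lambda+\sum_\sigma|t-a_W|^p+D(\sigma,O^*).$$
Then $r\ge r_W$, so the lemma applies. Since $|t-a_W|\le|t-f|+2|f-z_W|+\mathrm{dist}(f,L)$, Theorem 3.2 gives
$$e=O\bigl(\mathrm{loc}(\sigma)+M^2B+\Gamma\lambda|\sigma|/w_W\bigr).$$
If the last term is at most the sum of the first two, we use part (i). Otherwise $e=O(\Gamma\lambda)$ and $r=O(\Gamma r_W)$, so part (ii) gives an expected gap of $O(\lambda/\Gamma)$. In both cases the expected gap is $O(\eta)(\mathrm{loc}(\sigma)+M^2B)$.

By Theorem 3.1(b) and (c), the expected total is
$$O(\eta)(U+M^3BI)=O(\eta\,\varepsilon^{-16}U)=O(\varepsilon U).$$
Together with (4.4) and Theorem 3.1(a), this shows that $\Psi\le\mathrm{OPT}+O(\varepsilon U)$ for some shift. The theorem follows from (4.1), Observation 2 and Lemma 3.1. □

Since $U=O(\mathrm{OPT})$, Theorem 1.1 follows after dividing $\varepsilon$ by a constant.

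## 5 Lower bounds for scalar sequences

The notation in this section is independent of Sections 3 and 4.

ETH [10] states that 3-SAT needs time exponential in the number of variables. Gap-ETH [6, 12] concerns formulas with linearly many clauses. It states that exponential time is needed even to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses. The PCP theorem [1] and the linear-size reductions of [13] give the following.

**FACT 5.1.** *There are a degree bound and a constant $\zeta\in(0,1)$ for which the following problem is NP-hard. Given a graph with that degree bound, $N$ vertices and edge set $E$, and an integer $\kappa$, distinguish two cases: some $\kappa$ vertices cover all edges, or every $\kappa$ vertices leave at least $\zeta|E|$ edges uncovered. Under Gap-ETH the problem needs time $2^{\Omega(N)}$.*

**5.1 Links.** Each vertex $v$ receives an integer *site* $s_v$ and a radius $\rho_v\ge1$. The intervals $(s_v-\rho_v,s_v+\rho_v)$ are disjoint, and $F$ is a finite set of integers outside them. A level is *near* $v$ if it is within $\rho_v/2$ of $s_v$.

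Fix $\lambda,G>0$. The *charge* of a labeling of a weighted sequence is its cost plus $\lambda$ times its number of segments. A *link* for an edge $e=uv$ is a weighted sequence, with a number $\varphi_e\ge0$, such that:

- **(L1)** For each $x\in\{u,v\}$, some labeling with levels in $F\cup\{s_x\}$ has charge at most $\varphi_e+\zeta G/2$.
- **(L2)** Every labeling has charge at least $\varphi_e$. The charge is at least $\varphi_e+G$ if no level is near $u$ or $v$.

**LEMMA 5.1.** *Suppose every edge has a link with $\varphi_e+G\le C$, and put $\varepsilon=\zeta G/(20C)$. Then the problem of Fact 5.1 is decided by $(1+\varepsilon)$-approximate $(k,h)$-segmentations of one scalar sequence, for one $h$ and all $k$. The length of the sequence is polynomial in $|F|$, $C$, $1/\varepsilon$, the total number of points in the links, and their largest weight and inverse weight.*

*Proof.* Call a point of weight $64C|E|$ *heavy*. Concatenate the links and one heavy point at each element of $F$, with a heavy separator between consecutive parts. All separators have one common, very distant value. Put $h=|F|+1+\kappa$. Let $\Phi$ be $\sum_e\varphi_e$ plus $\lambda$ times the number of heavy points.

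If there is a cover of size $\kappa$, use its sites, the set $F$ and the separator value as levels. By (L1), this gives cost at most $C|E|$ and charge at most $\Phi+\zeta G|E|/2$.

Conversely, take a labeling with at most $h$ levels and cost at most $2C|E|$. Each heavy point is within $1/4$ of its level, and each separator is a segment by itself. This uses $|F|+1$ levels, none near a vertex. So at most $\kappa$ vertices have a level near them. In the second case of Fact 5.1, (L2) gives charge at least $\Phi+\zeta G|E|$.

To remove weights, scale them so that the smallest is $1/\varepsilon$, round up, and replace each point by a run of copies. Up to the scale, costs change by a factor of at most $1+\varepsilon$. A labeling that splits a run can instead give the whole run the best level it uses there, with no increase in cost, segments or levels.

Thus an approximate solution has weighted cost within a factor $(1+\varepsilon)^3\le1+7\varepsilon$ of the optimum. If a cover exists, then for the right $k$ this solution has cost at most $2C|E|$ and charge below $\Phi+\zeta G|E|$. This separates the two cases. □

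**5.2 Long links.** Let $s_v=Sv$ for $v=1,\dots,N$, where $S$ is a large constant multiple of $20$. Let $\rho_v=1$, and let $F$ be the integers in $[0,S(N+1)]$ that are not sites. Put $G=1/5000$ and $\lambda=1+G$. Define
$$x_j=5\cdot2^j-6,\quad r_j=5\cdot4^j\quad(p=2),\qquad\qquad x_j=2\cdot2^j-2,\quad r_j=2^j\quad(p=1).$$

For an edge with $u<v$, put $H=(s_v-s_u)/2$ and let $m$ be largest with $x_m\le H$. The link is an increasing sequence of *beads* $0,\dots,2m$.

- For $j<m$, bead $j$ is at $s_u+x_j$ and bead $2m-j$ is at $s_v-x_j$. Both have weight $1/r_j$.
- Bead $m$ is at $s_u+H$. With $\delta=H-x_{m-1}$, its inverse weight is $\delta^2-r_{m-1}$ for $p=2$ and $\delta$ for $p=1$.
- For $p=1$ only, we add two *guards* of weight $1$: one at $s_u-1$ before the beads, and one at $s_v+1$ after them. Let $\tau\in\{0,2\}$ be the number of guards.

Bead weights decrease toward the middle. Consecutive weights differ by a factor in $[4,44]$ for $p=2$ and in $[2,6]$ for $p=1$. Any two consecutive beads have optimal one-segment cost exactly $1$.

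**OBSERVATION 3.** *One segment consisting of $b\ge2$ consecutive beads costs at least $(b-1)+2G(b-2)$. Adding a guard to a segment containing its neighboring bead raises the optimal cost by at least $1$.*

*Proof.* For $p=2$, add the beads from left to right. Suppose at least two are present, the last has inverse weight $r$, and the new one has inverse weight $r'$. The present weight is at least $45/(44r)$. The squared distance from the present mean to the new bead is at least $r+r'$. The cost therefore rises by at least
$$\frac{r+r'}{\frac{44}{45}r+r'}\ge1+\frac1{45^2}\ge1+2G.$$

For $p=1$, the optimal cost is a sum over the gaps between consecutive points. Each gap contributes its length times the smaller of the total weights on its two sides. Every gap contributes at least $1$, which gives the claim about guards.

For a bead $j\le m$ interior to the segment, of weight $w$, the gap on its left has length $1/w$. It has weight at least $2w$ on the left and $7w/6$ on the right, so it contributes at least $7/6$. For $j>m$ use the gap on the right. These $b-2$ gaps are distinct. □

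**LEMMA 5.2.** *This sequence is a link with $\varphi_e=m+\tau+\lambda(m+1)=O(\log N)$.*

*Proof.* For (L2), define the *gain* of a segment with $b$ points as $\lambda(b-1)$ minus its cost. The charge equals $\lambda(2m+1+\tau)$ minus the total gain.

By Observation 3, a segment gains at most $G$ for each guard in it, plus $G$ if it has exactly two beads. The total gain is thus at most $(m+\tau)G$, which gives charge at least $\varphi_e$.

A segment whose beads are exactly $0$ and $1$ has optimal level $s_u$. At a level not near $u$ it costs at least $1/16$ more than its optimum, with or without a guard, so it loses the extra gain $G$. The same holds at $v$. Beads $1,\dots,2m-1$ contain only $m-1$ disjoint pairs, and (L2) follows.

For (L1), by symmetry take $x=u$. Pair the beads as $(0,1),\dots,(2m-2,2m-1)$, leave bead $2m$ unpaired, and attach each guard to its neighbor. With optimal levels the charge is $\varphi_e$. The first segment has optimal level $s_u$, and $s_v+1\in F$ is optimal for the last.

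For $p=1$, every other pair can use its heavier bead as its level. For $p=2$, every other pair not containing bead $m$ has its mean at offset $6(2^j-1)$ from $s_u$ or $s_v$, for some $j\ge1$. All these levels are $2$ modulo $4$, so they lie in $F$.

The one remaining pair, for $p=2$, has total weight $O(S^{-2})$, and its mean is within $1$ of $F$. For large $S$, rounding its level costs at most $\zeta G/2$. □

*Proof of Theorem 1.2(a) and (b).* Lemmas 5.1 and 5.2 give $n=N^{\Theta(1)}$ and $\varepsilon=\Theta(1/\log N)$, which proves (a). A running time of $n^{2^{o(1/\varepsilon)}}$ would solve an NP-hard problem in time $2^{N^{o(1)}}$, contrary to ETH. □

**5.3 Short links.** Fix a large integer $q$, and let $K$ be a large constant multiple of $q$. Since the degree is bounded, we can partition the vertices into $N/q+O(1)$ independent sets of size at most $q$. The $i$-th vertex $v$ of the $j$-th set receives $\rho_v=K^j$ and $s_v=4iK^j$. Let $F$ consist of all points $s_v\pm\rho_v$. Put $\lambda=1$ and $G=(8q)^{-p}$.

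For an edge $uv$ with $\rho_u<\rho_v$, write $\rho=\rho_u$ and $\delta=s_v-s_u$. Then $3K\rho\le\delta\le4q\rho_v$. The link is a short spike to $s_v$ from a base near $s_u$:

| $p$ | points | weight of the middle point | other weights | $\varphi_e$ |
|---|---|---|---|---|
| 2 | $s_u-\rho,\ s_v,\ s_u+\rho$ | $3/(2\delta^2)$ | $1/(4\rho^2)$ | $3-K^{-2}$ |
| 1 | $s_u-\rho,\ s_u,\ s_v,\ s_u,\ s_u+\rho$ | $2/\delta$ | $1/(4\rho)$ | $7/2$ |

**LEMMA 5.3.** *These sequences are links.*

*Proof.* For (L1), use either one segment at level $s_u$, or three segments at levels $s_u-\rho$, $s_v$ and $s_u+\rho$. Both have charge $3$ for $p=2$ and $7/2$ for $p=1$. The choice of $K$ ensures $K^{-2}\le\zeta G/2$.

For (L2) there are three cases.

*There is one segment, at level $s_u+y\rho$.* The charge is at least $3+y^2/2-|y|/K$ for $p=2$, and at least $7/2+|y|/4$ for $p=1$. This is always at least $\varphi_e$, and it is at least $\varphi_e+G$ when $|y|\ge1/2$.

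*The middle point is a segment by itself.* Apart from the error at that point, the charge is at least $3$ for $p=2$ and $7/2$ for $p=1$. If its level is not near $v$, that error is at least $(\rho_v/2\delta)^p\ge G$.

*There are at least two segments, and the middle point shares a segment with a neighbor.* These two points cost at least $5/4$ for $p=2$ and at least $2$ for $p=1$. The charge is at least $\varphi_e+1/4$. □

*Proof of Theorem 1.2(c).* Lemma 5.1 now gives $\varepsilon=\Theta(q^{-p})$. For fixed $q$ and large $N$ it gives $\log n=O((N/q)\log q)$. The factor $A(\varepsilon)$ does not depend on $N$. By Fact 5.1, therefore,
$$a(\varepsilon)=\Omega(q/\log q)=\Omega\bigl(\varepsilon^{-1/p}/\log(1/\varepsilon)\bigr).\qquad\square$$

**COROLLARY 5.1.** *In every fixed dimension and for every $c>0$, the ratio $1+c/\log\log n$ is attainable in quasi-polynomial time. Under ETH, no ratio $1+o(1/\log\log n)$ is, even for $d=1$.*

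*Proof.* The first claim follows from Theorem 1.1. For the second, take the instance of Section 5.2 and lengthen one separator until $n=\lceil2^{N^\gamma}\rceil$, for a fixed $\gamma>0$. The ratio becomes $1+o(1/\log N)$, which decides the problem of Fact 5.1. The running time is $2^{N^{O(\gamma)}}$. Since $\gamma$ can be arbitrarily small, this contradicts ETH. □

## 6 Conclusions

A sequence can be divided with arbitrarily small loss even when the pieces share their representatives. Under ETH and Gap-ETH, the time needed to approximate $(k,h)$-segmentation in fixed dimension has the form $2^{2^{\Theta(1/\varepsilon)}}\cdot n^{(1/\varepsilon)^{\Theta(1)}}$. We have not matched the constant in the upper exponent of the first factor, or the degree of the polynomial in the second. The algorithm is not meant for practical use, and the lower bounds indicate that worst-case guarantees close to $1$ are inherently expensive for this problem.
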